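# Load Thresholds for Whittle Index Policies in Deadline Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deadline scheduling on $M$ processors is studied under Poisson arrivals, bounded workloads and lead times, Markov processing costs, convex non-completion penalties, and discounted rewards. Yu, Xu, and Tong showed that the total gap-to-optimality of the Whittle index policy vanishes if the mean number of arrivals in one maximal lead time is below $M/e$. That condition is replaced here by two load thresholds. If the peak load $\rho$ of the uncapacitated schedule is below one, the gap is $O(M^{-1/2}e^{-M(\rho-1-\ln\rho)})$, and the coefficient of this term is determined under two regularity conditions. If a base load exceeds one and unfinished work is penalized, the Whittle index policy computed at the largest cost has an exponentially small gap after a warm-up whose length is independent of $M$. This holds at every such load for linear penalties, and at all but finitely many for convex penalties. The two loads coincide when the cost is constant. In one family of instances, every index policy has a diverging gap between the two thresholds, so neither threshold can be moved in general.

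**Index Terms**—Asymptotic optimality; Restless multi-armed bandits; Stochastic deadline scheduling; Whittle index.

## I. Introduction

A deadline scheduler shares a limited number of processors among randomly arriving jobs, each with a workload and a due time. Processing costs fluctuate, and work left undone at the due time is penalized. An electric vehicle charging station is the standard example.

The dynamic program for the optimal schedule is too large for practical use, which makes index policies attractive. Yu, Xu, and Tong [1] cast the problem as a restless bandit [2] and proved indexability. Their main performance result [1, Theorem 3] assumes that the number of arrivals within one maximal lead time is Poisson with mean $\mu<M/e$. It bounds the gap-to-optimality of the Whittle index policy by $O(\mu e^{-\mu}/\sqrt M)$.

This is a bound on the total gap, with no normalization by $M$. Its hypothesis, however, leaves the processors idle most of the time. We ask at which loads the total gap can still be made to vanish.

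### A. Summary of Results

We use the Poisson model of [1], with arrival rates proportional to $M$. The results are stated in terms of two quantities defined in Section III:

- The *peak load* $\rho\le\mu/M$ is the largest mean utilization of the uncapacitated schedule over all cost histories.
- The *base load* $\underline\rho$ measures the work that is worth doing even at the highest cost.

For $\rho<1$, Theorem 1 gives an explicit, exponentially small bound on the gap of the Whittle index policy. The gap from the empty state vanishes even when $\rho=1-\sqrt{\ln M/M}$. Under two regularity conditions, Theorem 2 finds the leading coefficient of the gap. It shows that the rate in Theorem 1 is attained in some instances, and that another index has a strictly better exponent there.

For $\underline\rho>1$ and positive penalties, Theorem 3 treats the Whittle index policy computed at the largest cost. After a warm-up independent of $M$, its gap is exponentially small. For a given mix of jobs there are at most finitely many exceptional loads, where the bound is $O(\sqrt M)$. There are none if the penalty is linear. In particular, **for a constant cost and a positive linear penalty, the Whittle index policy has an exponentially small gap after warm-up at every load other than one.** The warm-up cannot be omitted in general.

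Finally, Theorem 4 gives a family of instances in which every index policy has a diverging gap whenever $\underline\rho<1\le\rho$.

### B. Related Work

The closest work is [1]. We use its indexability theorem and its closed-form index. The comparison with an uncapacitated system and the use of monotonicity in the workload also come from [1]. Hao, Xu, and Tong [3] later proved asymptotic optimality of a different, Lagrangian priority policy that accounts for processing limits. Xu, Pan, and Tong [4] established the principle of favoring less laxity and longer remaining processing time. Threshold equilibria of overloaded charging systems were studied through fluid models in [5].

For general restless bandits with $N$ arms and average reward, Weber and Weiss [6] and Verloop [7] proved that the gap per arm vanishes under a global attractor assumption. Gast, Gaujal, and Yan [8] obtained an exponential rate by assuming a uniform global attractor that is nonsingular, meaning that capacity does not run out exactly between two priority classes. Hong et al. [9] obtained an exponential rate for another policy under nondegeneracy and local stability.

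These results concern independent arms, whereas all jobs here see the same random cost. Theorem 3 needs no attractor assumption, and for linear penalties it includes the singular loads.

Fluid policies with time-varying multipliers were developed for discounted problems in [10] and for shared Markov signals in [11]. Their general guarantees control the gap per arm and allow the total gap to grow. The alternative index in Theorem 2 is a Lagrangian index in the sense of Brown and Smith [12], with multiplier zero. The proof of Theorem 3 uses a perfect-information bound, the simplest relaxation in [13].

## II. Problem Formulation

### A. Model Assumptions

- **A1.** Slots are indexed by $t=0,1,\dots$. At most $M$ unfinished jobs are processed in a slot, and each receives one unit of work.
- **A2.** A job in state $(T,B)$ has $T$ slots left, including the current one, and remaining workload $B$. For $1\le T\le\bar T$ and $1\le B\le\bar B$, the number of arrivals of type $(T,B)$ in a slot is Poisson with mean $M\alpha_{T,B}$. These numbers are independent across types and slots. The system is empty before slot 0.
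- **A3.** A unit of work in slot $t$ earns $1-c[t]$. The cost $c[t]$ is a finite Markov chain, independent of the arrivals, with extreme values $c_{\min}$ and $c_{\max}$.
- **A4.** A job leaves after its last slot. If $B$ units are then unfinished, a penalty $F(B)$ is paid in that slot. The function $F$ is convex and nondecreasing, with $F(0)=0$. We write $\Delta F(j)=F(j)-F(j-1)$.

Unless stated otherwise, all parameters other than $M$ are fixed. In this notation, $\mu=M\bar T\sum\alpha_{T,B}$.

This is the model obtained in [1, Section V] by letting the number of queue positions tend to infinity with $M$ fixed. Blocking there does not depend on the actions, its probability over a fixed horizon tends to zero, and discounting controls the later slots.

### B. The Gap-to-Optimality

The state $S[t]$ consists of $c[t]$ and the states of all jobs present, including the new arrivals. Policies are stationary and may be randomized. Let $G_\pi(s)$ be the expected reward of policy $\pi$ from state $s$, discounted by $\beta\in(0,1)$. Let $G(s)$ be the optimal value under A1, and define

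$$
\Gamma_\pi(t)=\mathbb E_\pi\big[G(S[t])-G_\pi(S[t])\big].
$$

Thus $\Gamma_\pi(0)$ is the gap from an empty start. In general, $\Gamma_\pi(t)$ is the gain from switching to an optimal policy after running $\pi$ for $t$ slots. It is measured at time $t$ and carries no factor $\beta^t$.

## III. Whittle Index Policies

### A. The Uncapacitated Problem

Without the capacity limit, each job solves

$$
V(T,B,c)=\max_{a\in\{0,1\},\,a\le B}\big\{(1-c)a+\bar V(T,B-a,c)\big\}.
$$

Here $\bar V(1,B,c)=-F(B)$, and $\bar V(T,B,c)=\beta\,\mathbb E[V(T-1,B,c[1])\mid c[0]=c]$ for $T\ge2$. For $B\ge1$, the *advantage* of processing is

$$
\delta(T,B,c)=1-c+\bar V(T,B-1,c)-\bar V(T,B,c).
$$

An unfinished job is *eligible* if $\delta>0$. Let $U$ be the uncapacitated policy that processes exactly the eligible jobs, and let $Y_t$ be the number it processes in slot $t$. A feasible policy is *greedy* if it processes only eligible jobs, and as many as capacity permits.

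### B. Index Policies

**Definition 1.** An *index policy* assigns a number to each $(T,B,c)$ with $B\ge1$. It processes jobs of positive index, in decreasing order of index, until none is left or $M$ processors are busy. Ties are broken uniformly at random.

The positivity requirement plays the role of the dummy arms and empty positions in [1].

Suppose that a job receives a subsidy in each passive slot. By [1, Theorem 1], each state has a *Whittle index* such that the passive action is optimal exactly when the subsidy is at least that index. We denote the resulting policy by $W$. By [1, Theorem 2], when the cost is a constant $c$, an unfinished job has Whittle index $1-c+\theta(T,B)$, where

$$
\theta(T,B)=\begin{cases}\beta^{T-1}\Delta F(B-T+1),&B\ge T,\\ 0,&B<T.\end{cases}
$$

We call $\theta$ the *urgency*. The *flat-cost Whittle policy* $\bar W$ uses the index $1-c_{\max}+\theta(T,B)$. It equals $W$ when the cost is constant.

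**Lemma 1.**

(a) The advantage $\delta(T,B,c)$ is nondecreasing in $B$.

(b) The Whittle index is positive exactly when $\delta>0$. Hence $W$ is greedy.

(c) Let $\delta_i$ and $a_i$ be the advantage and action of unfinished job $i$ in slot $t$. For every policy $\pi$,

$$
G_U(s)-G_\pi(s)=\mathbb E_\pi\sum_{t\ge0}\beta^t\ell_t,\qquad 
\ell_t=\sum_i(\delta_i^+-a_i\delta_i)\ge0. \tag{1}
$$

The proof is in Appendix A.

### C. Two Measures of Load

Given the cost path, the trajectory of a job under $U$ is determined by its type and arrival slot. The numbers of jobs in the different states in slot $t$ are therefore conditionally independent Poisson variables. Denote their means by $Mm_t(T,B)$.

Let $\mathcal A_t$ be the set of eligible states with $m_t>0$, and let $\rho_t=\sum_{\mathcal A_t}m_t$. Then $Y_t$ is conditionally Poisson with mean $M\rho_t$. These quantities depend on at most $\bar T$ recent costs and take finitely many values.

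Next, let

$$
\sigma(x)=\sum_{T,B}\alpha_{T,B}\,\#\{1\le\tau\le T:\theta(\tau,B)\ge x\},
$$

and define $\sigma^+(x)$ in the same way with a strict inequality. If no job were ever processed, $M\sigma(x)$ would be the mean number of jobs with urgency at least $x$ in each slot $t\ge\bar T-1$.

**Definition 2.** The *peak load* $\rho$ is the largest value taken by some $\rho_t$ with positive probability. The *base load* is $\underline\rho=\sigma^+((c_{\max}-1)^+)$.

We always have $\rho\le\sum\alpha_{T,B}T\le\mu/M$. If $c_{\max}\le1$ and $F(1)>0$, then $\underline\rho=\sum\alpha_{T,B}\min(T,B)$, the offered load per processor.

## IV. Performance with Finitely Many Processors

The bound in [1, Lemma 1] charges for every recent arrival as soon as the number of these arrivals exceeds $M$. The next bound charges only for the excess of $Y_t$ over $M$.

**Lemma 2.** Let $C=(1-c_{\min})^++\max\{c_{\max}-1,\Delta F(\bar B)\}$. For every greedy policy $\pi$, every $M$, and every initial state $s$,

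$$
G(s)-G_\pi(s)\le C\sum_{t\ge0}\beta^t\,\mathbb E\big[(Y_t-M)^+\mid S[0]=s\big].
$$

The proof, in Appendix A, does not use the Poisson law.

For a Poisson variable $Y$ with mean $rM$, put

$$
\psi_M(r)=\begin{cases}\mathbb E(Y-M)^+,&r\le1,\\ \mathbb E(M-Y)^+,&r>1,\end{cases}
\qquad I(r)=r-1-\ln r.
$$

Let $r>0$ and $r\ne1$. On the relevant side of $M$, the ratio $\Pr(Y=M\pm k)/\Pr(Y=M)$ is at most $\min(r,1/r)^k$ and converges to that value. Stirling's formula then gives

$$
\psi_M(r)\le\frac{r}{(1-r)^2}\,\frac{e^{-MI(r)}}{\sqrt{2\pi M}}, \tag{2}
$$

and the ratio of the two sides tends to one. Also, $\psi_M(0)=0$ and $\psi_M(1)\le\sqrt M/2$.

## V. Asymptotic Performance

### A. Below Capacity

**Theorem 1.** Let $\pi$ be any greedy policy, for example $W$. If $0<\rho\le1$, then for every $M$,

$$
\Gamma_\pi(0)\le\frac{C}{1-\beta}\,\psi_M(\rho). \tag{3}
$$

If $0<\rho<1$, then also $\sup_t\Gamma_\pi(t)=O(M^{-1/2}e^{-MI(\rho)})$.

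The proof is in Appendix B. Since $C$ does not depend on the arrival rates, (3) allows these rates to vary with $M$. Using $I(\rho)\ge(1-\rho)^2/2$, we obtain $\Gamma_W(0)=O(1/\ln M)$ whenever $\rho\le1-\sqrt{\ln M/M}$.

For $\mu<M/e$, (3) is at most of order $(eM^{-1}\mu)^M\mu e^{-\mu}M^{-3/2}$, which recovers the rate of [1, Theorem 3]. A closer reading of the Poisson estimate in [1] would already allow any fixed $\mu/M<1$. The substantive gain in Theorem 1 is the replacement of $\mu/M$ by $\rho$.

We next determine the leading term. For a greedy index policy $\pi$, let $d_\pi(t)$ be the $m_t$-weighted average of $\delta$ over the states of lowest index in $\mathcal A_t$. Let $d_*(t)=\min_{\mathcal A_t}\delta$.

**Theorem 2.** Let $0<\rho<1$, and assume the following.

- **R1.** $\delta(T,B,c)\ne0$ in every state with $B\ge1$.
- **R2.** Almost surely, whenever $\rho_t=\rho$, some type with $\alpha_{T,B}>0$ is eligible at cost $c[t]$.

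Then for each fixed greedy index policy $\pi$ there is $\kappa>0$ such that

$$
\Gamma_\pi(0)=\big(K_\pi+O(e^{-\kappa M})\big)\psi_M(\rho),\qquad
K_\pi=\sum_{t\ge0}\beta^t\,\mathbb E\big[d_\pi(t)-d_*(t);\ \rho_t=\rho\big].
$$

In particular, the policy with index $\delta$ has gap $O(e^{-(I(\rho)+\kappa)M})$.

The proof is in Appendix C. As an example, take a constant cost $c<1$ and $F(1)>0$. Immediate processing is optimal without a capacity limit, so

$$
\delta(T,B,c)=\begin{cases}(1-c)(1-\beta^B),&B<T,\\ 1-c+\theta(T,B),&B\ge T.\end{cases}
$$

Both R1 and R2 hold. All unfinished jobs with $B<T$ share the lowest Whittle index. Hence $K_W>0$ as soon as some arriving type has $2\le B<T$, and the order in Theorem 1 is then exact. The index $\delta$ breaks these ties in favor of longer jobs, in agreement with [4].

### B. Above Capacity

Suppose that $\underline\rho>1$. Let $x^*$ be the largest $x$ with $\sigma(x)>1$. It exists and exceeds $(c_{\max}-1)^+$, because $\sigma$ is a left-continuous step function. Put

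$$
r_1=\sigma(x^*)>1,\qquad r_0=\sigma^+(x^*/\beta)\le1.
$$

**Theorem 3.** Let $F(1)>0$ and $\underline\rho>1$. There are constants $t_0$ and $C'$, independent of $M$, such that

$$
\Gamma_{\bar W}(t)\le C'\big(\psi_M(r_0)+\psi_M(r_1)\big)\qquad\text{for all }t\ge t_0. \tag{4}
$$

The bound is exponentially small if $r_0<1$, and is $O(\sqrt M)$ if $r_0=1$. For linear $F$, we always have $r_0<1$. For convex $F$ and fixed proportions of job types, $r_0<1$ at all but finitely many loads.

**Corollary 1.** Let the cost be constant, let $F(1)>0$, and fix the proportions of job types. Then $\rho=\underline\rho$. For every load $\rho>0$ outside a finite set, there are $t_0$ and $\kappa>0$ such that

$$
\sup_{t\ge t_0}\Gamma_W(t)=O(e^{-\kappa M}).
$$

If $F$ is linear, this holds for every positive $\rho\ne1$.

Both proofs are in Appendix D.

To see that a warm-up is needed, take a constant $c<1$, $F(B)=B$, and $\alpha_{2,1}=\alpha_{3,1}=3$, with no other types. In slot 0, $W$ processes about $M/2$ jobs of each type. Consider instead processing $M$ jobs of type $(2,1)$ and then following $W$.

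With probability tending to one, both schedules fill slots 1 and 2 with jobs of lead time one, and they have the same state in slot 3. The second schedule moves about $M/2$ penalties from slot 1 to slot 2. Therefore $\Gamma_W(0)\ge\beta(1-\beta)M/2-o(M)$.

### C. Between the Thresholds

**Theorem 4.** Fix $\beta\in(0,1)$. Let all jobs have type $(2,1)$ and arrival rate $\alpha M$, let $F(B)=B$, and let the cost alternate between $0$ and $1-\beta/2$. Then $\rho=2\alpha$ and $\underline\rho=\alpha$.

For each $\alpha\in[1/2,1)$ there is $\kappa>0$ such that, for all large $M$, all $t$, and every index policy $\pi$,

$$
\Gamma_\pi(t)\ge\begin{cases}\kappa\sqrt M,&\alpha=1/2,\\ \kappa M,&1/2<\alpha<1.\end{cases}
$$

The index may depend on $M$, and ties may be broken in any way.

The proof is in Appendix E. In this family, Theorem 1 applies for $\alpha<1/2$ and Theorem 3 applies for $\alpha>1$. Thus no choice of index moves either threshold for all instances. The $O(\sqrt M)$ bound in (3) at $\rho=1$ is also attained.

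## VI. Conclusion

A vanishing total gap does not require light traffic. The Whittle index policy achieves it whenever the peak load is below one. With positive penalties, its flat-cost version achieves it after a warm-up when the base load is above one, apart from finitely many loads.

Theorem 4 concerns one family of instances, and we do not classify the other instances between the thresholds. We also leave open the best exponent in overload and the true order of the gap at the exceptional loads.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The function $V(T,\cdot,c)$ is the sup-convolution of $\bar V(T,\cdot,c)$ with a linear function on $\{0,1\}$. Sup-convolution and averaging preserve concavity of sequences. Since $-F$ is concave, induction shows that $\bar V$ is concave in $B$. This proves (a).

At subsidy zero, the passive action is optimal exactly when $\delta\le0$. By indexability, it is also optimal exactly when the Whittle index is at most zero. This proves (b).

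Under action $a$, a job's reward plus its discounted continuation value is $V-(\delta^+-a\delta)$. Telescoping over the life of each job and summing over jobs gives (c), because $\ell_t=0$ under $U$. ∎

*Proof of Lemma 2.* Run $\pi$ and $U$ on the same arrivals and costs, and fix a job. Define three indicators for slot $t$:

- $u_t=1$ if $U$ processes the job;
- $w_t=1$ if it is eligible under $\pi$;
- $o_t=1$ if it is eligible but not processed under $\pi$.

Let $z_t$ be its workload under $\pi$ minus its workload under $U$. Initially $z=0$, and

$$
z_{t+1}=z_t-(w_t-u_t)+o_t.
$$

If $z_t=0$, then $w_t=u_t$. If $z_t\ge1$, then $w_t\ge u_t$ by Lemma 1(a). Induction gives $0\le w_t-u_t\le z_t$, and hence

$$
\sum_{s\le t}(w_s-u_s)\le\sum_{s<t}o_s. \tag{5}
$$

In particular, at least $Y_t$ jobs are eligible under $\pi$. The number $X_t$ that $\pi$ processes therefore satisfies $(Y_t-X_t)^+\le(Y_t-M)^+$.

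Let $Z_t$ be the sum of the final workload differences of the jobs that expire in slot $t$. All differences are nonnegative, so $\sum_{t\le n}Z_t\le\sum_{t\le n}(Y_t-X_t)$. Multiplying by $(1-\beta)\beta^n$ and summing over $n$ yields

$$
\sum_t\beta^t\big[Z_t+(X_t-Y_t)^+\big]\le\sum_t\beta^t(Y_t-M)^+.
$$

In slot $t$, the reward of $U$ exceeds that of $\pi$ by at most

$$
(1-c_{\min})^+(Y_t-X_t)^++(c_{\max}-1)^+(X_t-Y_t)^++\Delta F(\bar B)Z_t.
$$

Sum with weights $\beta^t$, take expectations, and use $G\le G_U$. ∎

## Appendix B: Proof of Theorem 1

A shortage of capacity in one slot can cause shortages later. The following lemma bounds this propagation. Appendix D applies it to surpluses of capacity, with a different $Y_t$.

**Lemma 3.** Fix $r>0$ with $r\ne1$. Let $Y_t,R_t,e_t$ be nonnegative random variables, with $e_t=0$ for $t<0$. Put $D_t=Y_t-M$ if $r<1$, and $D_t=M-Y_t$ if $r>1$. Assume the following for $t\ge0$.

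(i) $e_t=(D_t+R_t)^+$, and $e_t$ is at most $M$ plus the number of arrivals in $[t-\bar T+1,t]$.

(ii) $\sum_{s=b}^tR_s\le\sum_{s=b-\bar T+1}^{t-1}e_s$ for $0\le b\le t$.

(iii) Given the cost path, $Y_t$ is a function of the arrivals in $[t-\bar T+1,t]$. For $t\ge\bar T$ it is conditionally Poisson, with mean at most $rM$ if $r<1$ and equal to $rM$ if $r>1$.

Then:

(a) If $e$ vanishes on $[b-\bar T+1,b-1]$, then $R_t\le\sum_{s=b}^{t-1}D_s^+$ and $e_t\le\sum_{s=b}^tD_s^+$ for $t\ge b$.

(b) There are $t_0$ and $C'$, independent of $M$, such that $\mathbb Ee_t\le C'\psi_M(r)$ for $t\ge t_0$.

*Proof.* Under the hypothesis of (a), conditions (i) and (ii) give

$$
\sum_{s=b}^tR_s\le\sum_{s=b}^{t-1}(D_s^++R_s).
$$

Cancelling terms proves (a).

For (b), fix an integer $n$, to be chosen below. Let $t\ge t_0=(n+1)\bar T$ and $b=t-n\bar T$. Divide $[b,t-1]$ into $n$ blocks of length $\bar T$. Let $\mathcal E$ be the event that $e$ is positive somewhere in every block. Outside $\mathcal E$, part (a) applies from the end of a block on which $e$ vanishes. Thus

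$$
\mathbb E[e_t;\mathcal E^c]\le(n\bar T+1)\psi_M(r).
$$

On $\mathcal E$, the set $P=\{s\in[b,t]:e_s>0\}$ has at least $n$ elements. For $s\in P$ we have $R_s=e_s-D_s$. Condition (ii) then implies

$$
\sum_{s\in P}D_s\ge-H,\qquad H=\sum_{s=b-\bar T+1}^{b-1}e_s.
$$

By (i) and a Chernoff bound, there is a constant $h$, independent of $n$ and $M$, with $\Pr(H>hM)\le e^{-2(I(r)+1)M}$.

Now fix a deterministic set $P\subseteq[b,t]$ and condition on the costs. By (iii),

$$
\mathbb E e^{|\ln r|D_s}=\mathbb E r^{M-Y_s}\le e^{-MI(r)}.
$$

The variables $D_s$ within one residue class modulo $\bar T$ are independent. Hölder's inequality over the $\bar T$ classes, followed by Markov's inequality, gives

$$
\Pr\Big(\sum_{s\in P}D_s\ge-hM\Big)\le\exp\Big(\frac M{\bar T}\big(h|\ln r|-|P|I(r)\big)\Big).
$$

Choose $n$ so that this is at most $e^{-2(I(r)+1)M}$ whenever $|P|\ge n$. There are at most $2^{n\bar T+1}$ sets $P$, so $\Pr(\mathcal E)=O(e^{-2(I(r)+1)M})$. Since $\mathbb Ee_t^2=O(M^2)$, the Cauchy–Schwarz inequality gives

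$$
\mathbb E[e_t;\mathcal E]=O(Me^{-(I(r)+1)M})=O(\psi_M(r)).\qquad∎
$$

*Proof of Theorem 1.* Given the costs, $Y_t$ is Poisson with mean at most $\rho M$. Lemma 2 therefore gives (3).

Let $\rho<1$. In the coupling of Appendix A, let $R_t$ and $e_t$ be the sums over jobs of $w_t-u_t$ and $o_t$, respectively. There are $Y_t+R_t$ eligible jobs under $\pi$, so $e_t=(Y_t+R_t-M)^+$.

A job counted in $R_s$ for some $s\ge b$ arrived no earlier than $b-\bar T+1$. Summing (5) over these jobs gives condition (ii). Lemma 3 thus applies with $r=\rho$.

Use part (b) for $t\ge t_0$, and part (a) with $b=0$ for $t<t_0$. This gives $\sup_t\mathbb Ee_t=O(\psi_M(\rho))$. Since $\ell_t\le\max|\delta|\,e_t$, the claim follows from (1) and (2). ∎

## Appendix C: Proof of Theorem 2

Write $\psi=\psi_M(\rho)$ and $E_t=(Y_t-M)^+$. Call $t$ a *peak slot* if $\rho_t=\rho$. Call a quantity *negligible* if it is $O(e^{-\kappa M}\psi)$ for some $\kappa>0$, uniformly over slots and almost all cost paths. Expectations in the estimates for individual slots are conditional on the cost path. The Poisson rates below take finitely many values, so all constants can be chosen uniformly.

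### A. The State at an Overflow

If $s$ is not a peak slot, $\mathbb EE_s$ is negligible by (2). If $s$ is a peak slot and $\mathcal B$ is an event, then

$$
\mathbb E[E_s;\mathcal B]\le O(\psi)\sum_{k\ge1}k\rho^k\Pr(\mathcal B\mid Y_s=M+k). \tag{6}
$$

For any fixed $\eta>0$, the terms with $k>\eta M$ are negligible. In particular, $\mathbb E[E_s;E_s>\eta M]$ is negligible.

Consider a subgroup of the jobs counted in $Y_s$, specified by types and arrival slots, with mean size $pM$. Given $Y_s=M+k$, its size is binomial with parameters $M+k$ and $p/\rho$. Jobs not counted in $Y_s$ are unaffected by the conditioning. We also use the elementary fact

$$
p<\rho,\quad p+q\le\rho\quad\Longrightarrow\quad p/\rho+q<1. \tag{7}
$$

Let $t\ne s$. Let $pM$ be the mean number of jobs counted in both $Y_s$ and $Y_t$, and let $qM$ be the mean number counted only in $Y_t$. Then $p+q\le\rho$. Moreover, $p<\rho$. This is immediate if $t$ is not a peak slot, and otherwise follows from R2 applied to the later of the two slots.

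By (7) and Chernoff bounds, for small enough $\eta$ the probability of $Y_t>(1-\eta)M$ given $Y_s=M+k$ is exponentially small, uniformly in $k\le\eta M$. Therefore, for all $s\ne t$,

$$
\mathbb E[E_s;\,Y_t>(1-\eta)M]\quad\text{is negligible}. \tag{8}
$$

### B. The Loss of a Greedy Index Policy

Let $\ell_t^\circ$ be the loss that the rule of $\pi$ would incur in the state reached by $U$. Let $O_t=\sum_{s<t}E_s$.

If $O_t=0$, the two systems have the same state, and we may take $\ell_t=\ell_t^\circ$. In general, Lemma 3(a) gives $R_t\le O_t$. Both losses are then at most $\max|\delta|\,(Y_t-M+O_t)^+$. Consequently,

$$
\frac{|\ell_t-\ell_t^\circ|}{\max|\delta|}\le E_t\mathbf 1(O_t>0)+O_t\mathbf 1(Y_t>(1-\eta)M)+O_t\mathbf 1(O_t>\eta M).
$$

If $O_t>\eta M$, then for each $s<t$ either $E_s>\eta M$ or some other $E_u$ with $u<t$ is positive. By (8) and union bounds, $\mathbb E|\ell_t-\ell_t^\circ|$ is at most $t^2$ times a negligible quantity. Its discounted sum is negligible.

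In a peak slot, the jobs of lowest index make up a positive share of the mean of $Y_t$. By (6), the event that there are fewer than $E_t$ of them contributes a negligible amount to $\mathbb EE_t$ and to $\mathbb E\ell_t^\circ$.

Outside that event, the $E_t$ jobs left waiting are a uniform sample from this class. Given the class size and $Y_t$, the states in the class are independent, with probabilities proportional to $m_t$. Hence $\mathbb E\ell_t^\circ=d_\pi(t)\psi$ up to a negligible error. Slots that are not peak slots contribute negligibly. Averaging over the costs and using (1),

$$
\mathbb E\big[G_U(S[0])-G_\pi(S[0])\big]=\Big(\sum_t\beta^t\,\mathbb E[d_\pi(t);\rho_t=\rho]+O(e^{-\kappa M})\Big)\psi. \tag{9}
$$

### C. The Loss of an Optimal Policy

Let $L=\mathbb E[G_U(S[0])-G(S[0])]$, and run an optimal policy. Call an action on a job *wrong* if it disagrees with the job's eligibility. By R1, each wrong action adds at least $\min|\delta|>0$ to the loss. Let $N_t$ count the wrong actions in the $\bar T-1$ slots before $t$. Then, unconditionally,

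$$
\sum_t\beta^t\,\mathbb EN_t\le\bar TL/\min|\delta|. \tag{10}
$$

A job with no earlier wrong action has the same state as under $U$. At least $Y_t-N_t$ jobs therefore have states in $\mathcal A_t$, and in a peak slot $\ell_t\ge d_*(t)(Y_t-M-N_t)^+$.

In such a slot, write $Y_t=Y'+Y''$, where $Y''$ counts the new arrivals. Let the means be $pM$ and $qM$. By R2 and (7), we can choose $\xi$ with $p/\rho<\xi<1-q$. Then

$$
(Y_t-M-N_t)^+\ge E_t\mathbf 1(Y'\le\xi M)-N_t\mathbf 1(Y''>(1-\xi)M).
$$

By (6), the first term on the right has mean $\psi$ up to a negligible error. The variable $Y''$ is independent of $N_t$, and $\Pr(Y''>(1-\xi)M)\le e^{-\kappa M}$. Averaging over the costs and using (1) and (10),

$$
L\ge\Big(\sum_t\beta^t\,\mathbb E[d_*(t);\rho_t=\rho]-O(e^{-\kappa M})\Big)\psi-O(e^{-\kappa M})L.
$$

The matching upper bound on $L$ is (9) for the index $\delta$, for which $d_\pi=d_*$. Subtracting $L$ from (9) proves the theorem. ∎

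## Appendix D: Proofs of Theorem 3 and Corollary 1

### A. A Sample-Path Bound

Fix a realization of the arrivals, costs, and tie-breaks. Take the $M$th largest urgency in slot $s$ under $\bar W$, or zero if fewer than $M$ jobs are present. Let $x_s$ be its projection onto $[x^*,x^*/\beta]$. Then

$$
\beta x_{s+1}\le x_s,\qquad \lambda_s:=1-c[s]+x_s>0. \tag{11}
$$

Hold these numbers fixed. If any feasible schedule processes $X_s$ jobs in slot $s$, its processing reward is

$$
(1-c[s])X_s=\lambda_sM-\lambda_s(M-X_s)-x_sX_s.
$$

Consider the deterministic single-job problem with processing reward $-x_s$ in slot $s$ and penalty $F$. Let $\hat\delta_s(T,B)$ be its advantage, which is bounded by a constant independent of $M$.

Telescoping as in Lemma 1(c), the discounted reward of any feasible schedule from $S[t]$ equals $\Lambda-\sum_{s\ge t}\beta^{s-t}\hat\ell_s$. Here $\Lambda$ is the same for all schedules, and

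$$
\hat\ell_s=\lambda_s(M-X_s)+\sum_i(\hat\delta_{s,i}^+-a_i\hat\delta_{s,i})\ge0.
$$

This applies in particular to the schedule of an optimal policy on the same realization. Hence

$$
\Gamma_{\bar W}(t)\le\sum_{s\ge t}\beta^{s-t}\,\mathbb E_{\bar W}\hat\ell_s. \tag{12}
$$

### B. The Sign of the Advantage

Take a job in state $(T,B)$ in slot $s$. By (11), the discounted price of processing is nonincreasing in time. A cheapest way to process $n\le\min(T,B)$ units is therefore to use the last $n$ slots. The net benefit of the $n$th unit is

$$
\beta^{T-1}\Delta F(B-n+1)-\beta^{T-n}x_{s+T-n}.
$$

This is nonincreasing in $n$. If $B\ge T$, its value at $n=T$ is $\theta(T,B)-x_s$.

If $\theta\ge x_s$, then $B\ge T$, and processing in every remaining slot is optimal. Thus $\hat\delta_s\ge0$. If $\theta\le x_s$, some $n<T$ is optimal, so $\hat\delta_s\le0$.

Under $\bar W$, let $n_s$ count the jobs with $\theta\ge x^*$, and let $n_s'$ count those with $\theta>x^*/\beta$. All these jobs have positive index. There are three cases.

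- If $n_s'\le M\le n_s$, then $x_s$ is the $M$th largest urgency and all processors are busy. Every action agrees with the sign of $\hat\delta_s$, so $\hat\ell_s=0$.
- If $n_s'>M$, then $x_s=x^*/\beta$. Only the $n_s'-M$ waiting jobs with $\theta>x_s$ can contribute to $\hat\ell_s$.
- If $n_s<M$, then $x_s=x^*$ and all $n_s$ jobs are processed. Only the other $M-n_s$ processors can contribute.

Consequently, for a constant $C_1$,

$$
\hat\ell_s\le C_1\big[(n_s'-M)^++(M-n_s)^+\big]. \tag{13}
$$

### C. The Number of Urgent Jobs

Compare $\bar W$ with the *untouched system*, in which no job is ever processed. Since $\theta$ is nondecreasing in $B$, the count $n_s'$ is at most its untouched counterpart. That counterpart is Poisson with mean at most $r_0M$, so

$$
\mathbb E(n_s'-M)^+\le\psi_M(r_0). \tag{14}
$$

Call a job *urgent* if $\theta\ge x^*$. In this subsection, let $Y_s$ count the urgent jobs in the untouched system. Put $R_s=Y_s-n_s\ge0$ and $e_s=(M-n_s)^+$. Conditions (i) and (iii) of Lemma 3 hold with $r=r_1$. We check (ii).

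Urgency cannot decrease when $T$ decreases and $B-T$ does not. An urgent job therefore stays urgent until it leaves, under either action.

Suppose that a job is counted in $R_s$, and that it first became urgent in the untouched system in slot $s_0\le s$. If it had been processed at most $s-s_0$ times before $s$, its current $B-T$ would be at least the untouched value at $s_0$. It would then be urgent, a contradiction.

The job has thus been processed at least $s-s_0+1$ times before $s$, each time while not urgent. It has been counted in $R$ at most $s-s_0+1$ times up to $s$.

Apply this to each job counted in $R$ during $[b,t]$, taking for $s$ its last such slot. These jobs arrived no earlier than $b-\bar T+1$. At most $e_u$ non-urgent jobs are processed in any slot $u$, so (ii) follows.

Lemma 3(b) now gives $\mathbb E(M-n_s)^+=O(\psi_M(r_1))$ uniformly for $s\ge t_0$. Together with (12)–(14), this proves (4).

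### D. Exceptional Loads

For fixed proportions of job types, $r_0$ is the load multiplied by one of finitely many numbers. Hence $r_0=1$ at only finitely many loads.

Let $F(B)=fB$. Since $\sigma$ jumps at $x^*$, we have $x^*=f\beta^{\tau-1}$ for some arriving type with $\min(T,B)\ge\tau$. If $\tau=1$, then $r_0=0$. Otherwise the same type has $\theta(\tau-1,B)=x^*/\beta$, and so

$$
r_0=\sigma^+(x^*/\beta)<\sigma(x^*/\beta)\le1.
$$

This completes the proof of Theorem 3. ∎

*Proof of Corollary 1.* By Lemma 1(b) and the closed-form index, an unfinished job is eligible exactly when $\theta>c-1$. If $c<1$, then $U$ processes it for $\min(T,B)$ slots. If $c\ge1$, then $U$ leaves it untouched until $\theta>c-1$ and processes it in every slot thereafter.

In both cases, the number of processing slots is $\#\{1\le\tau\le T:\theta(\tau,B)>(c-1)^+\}$. Thus $\rho_t$ increases to $\underline\rho$ in finitely many slots. Since $W=\bar W$, Theorems 1 and 3 give the result. ∎

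## Appendix E: Proof of Theorem 4

Condition on $c[0]$. A unit of work earns $1$ in a *cheap* slot and $\beta/2$ in an *expensive* slot. Under $U$, every job is processed in a cheap slot, so $\rho=2\alpha$. The value $\underline\rho=\alpha$ follows from Definition 2.

Let $A_s$ be the number of arrivals in slot $s$, with $A_{-1}=0$. Let $g_s\ge0$ be $G(S[s])$ minus the value of taking the action of $\pi$ in slot $s$ and acting optimally afterward. Telescoping gives

$$
\Gamma_\pi(t)=\sum_{s\ge t}\beta^{s-t}\,\mathbb Eg_s. \tag{15}
$$

### A. Marginal Values

One more job carried into an expensive slot raises the optimal value by at most $\beta/2$. To see this, delete the job from an optimal action. Likewise, one more job carried into a cheap slot raises the value by at most $1$. It lowers the value by at most $1$, since it can be ignored.

Suppose that a cheap slot has $k$ carried jobs and $A$ new jobs, and add one carried job.

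If $k+A<M$, a spare processor can take it, so the value increases by at least $1$.

If $k+A\ge M$, the increase is at most $\beta^2/2$. Indeed, consider an optimal action in the larger system. If it does not process the added job, deleting that job saves a penalty. If it does, some other job is waiting and can take its place. This either saves a penalty or removes one carried job from the next slot.

Let $J(k)$ be the optimal value in a cheap slot with $k$ carried jobs, averaged over $A$. With $p_k=\Pr(k+A\ge M)$, we have shown that

$$
1-2p_k\le J(k+1)-J(k)\le\beta^2/2+1-p_k.
$$

In an expensive slot, fix the actions on carried jobs. Up to an additive constant, the value of postponing $k$ new jobs is $\chi(k)=\beta J(k)-\beta k/2$. Put

$$
z=\sqrt{8/(1-\beta^2)},\qquad\gamma=\beta(1-\beta^2)/4,
$$

$$
k_-=\lfloor(1-\alpha)M-z\sqrt M\rfloor,\qquad k_+=\lceil(1-\alpha)M+z\sqrt M\rceil.
$$

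Chebyshev's inequality gives $p_k\le z^{-2}$ for $k<k_-$, and $1-p_k\le z^{-2}$ for $k\ge k_+$. Hence

$$
\chi(k+1)-\chi(k)\ge\gamma\ \ (k<k_-),\qquad \chi(k+1)-\chi(k)\le-\gamma\ \ (k\ge k_+). \tag{16}
$$

We distinguish two cases by the index of a new job in an expensive slot.

### B. Nonpositive Index

In an expensive slot $s$, all $A_s$ new jobs are postponed, and at least $(M-A_{s-1})^+$ processors are idle. By (16),

$$
g_s\ge\gamma\min\{(A_s-k_+)^+,\,(M-A_{s-1})^+\}.
$$

For $1/2<\alpha<1$, the mean of the right side is $\Omega(M)$ by the law of large numbers. For $\alpha=1/2$, it is $\Omega(\sqrt M)$ by the central limit theorem. One of the slots $t$ and $t+1$ is expensive, so (15) gives the claim.

### C. Positive Index

Let $k$ new jobs be postponed in an expensive slot $s$. Postponing more is always feasible, so (16) gives $g_s\ge\gamma(\min(A_s,k_-)-k)^+$. Since $\alpha\ge1/2$, we have $\mathbb E(k_--A_s)^+=O(\sqrt M)$. Therefore

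$$
\mathbb E(k_--k)^+\le\mathbb Eg_s/\gamma+O(\sqrt M). \tag{17}
$$

Processors can be idle in slot $s$ only if $k=0$. For large $M$, their number is thus at most $(M/k_-)(k_--k)^+$, and $M/k_-$ is bounded.

In slot $s+1$, giving an idle processor to a waiting job improves the action by at least $1-\beta^2/2\ge1/2$. The number of idle processors in that slot is therefore at most

$$
2g_{s+1}+(M-k-A_{s+1})^+\le2g_{s+1}+(k_--k)^++(M-k_--A_{s+1})^+.
$$

The last term has mean $O(\sqrt M)$. By (17), the expected idle capacity in the two slots is at most $C_2\,\mathbb E(g_s+g_{s+1})+O(\sqrt M)$, for a constant $C_2$.

Choose $n$ with $2n(1-\alpha)\ge1+\alpha$, and consider the first $n$ such pairs of slots from time $t$ on. The jobs processed in them arrive within $2n+1$ slots. Their expected idle capacity is thus at least $2nM-(2n+1)\alpha M\ge M$. It follows that

$$
\sum_{s=t}^{t+2n}\mathbb Eg_s\ge M/C_2-O(\sqrt M).
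$$

By (15), $\Gamma_\pi(t)=\Omega(M)$, uniformly in $t$ and $\pi$. ∎
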